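\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[all]{xy}

\newcommand{\Lay}{\operatorname{L}}
\newcommand{\hull}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Layer parameters and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The layer points of the HDBSCAN hierarchy of a data set form a finite tree, and each of them has a distance parameter. If the configuration spaces of two data sets are within Hausdorff distance $r$, then their layer trees are related by poset maps $f$ and $g$ which satisfy $1 \leq gf$ and $1 \leq fg$, and which change parameters by at most $2r$. Neither data set has to contain the other, and no gaps between parameters are assumed. For positive density parameters this theorem has an exact converse: every such pair of maps comes from a pair of data sets. The two trees can also be realized in $\mathbb{R}^{3}$, at the cost of a constant factor. For inclusions we find optimal bounds for the maps in Jardine's layer stability theorem, which settles a problem left open in that work.
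\end{abstract}

\section*{Introduction}

Fix an integer $k \geq 0$. A {\it data set} is a finite metric space $X$ with at least $k+1$ points. The {\it core distance} $c_{X}(x)$ of a point $x$ is the least radius for which the closed ball about $x$ contains at least $k+1$ points of $X$, counting $x$. The vertices of the degree Rips complex $L_{s,k}(X)$ are the points with $c_{X}(x) \leq s$, and its simplices are the sets of vertices of diameter at most $s$. The vertex sets of its path components are the {\it $s$-clusters} of $X$.

The pairs $(s,C)$, with $C$ an $s$-cluster, form the HDBSCAN hierarchy $\Gamma_{k}(X)$. Such a pair is a {\it layer point} if $C$ is not a cluster at any smaller parameter. The layer points form a finite tree $\Lay_{k}(X)$. We name a layer point by its cluster $C$, and write $h(C)$ for its parameter.

For data sets $X$ and $Y$ in a metric space $Z$, put
\begin{equation*}
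  d_{k}(X,Y) = d_{H}(X^{k}_{dis},Y^{k}_{dis}).
\end{equation*}
Here $X^{k}_{dis}$ is the set of $(k+1)$-tuples of distinct points of $X$, and $d_{H}$ is Hausdorff distance for the maximum metric on $Z^{k+1}$.
\medskip

Jardine's layer stability theorem \cite[Theorem 8]{layers} assumes that $X \subset Y$ and $d_{k}(X,Y) < r$. It gives a diagram of poset maps
\begin{equation}\label{eq square}
  \xymatrix{
    \Lay_{k}(X) \ar[r]^{\sigma_{\ast}} \ar[d]_{i_{\ast}} & \Lay_{k}(X) \ar[d]^{i_{\ast}} \\
    \Lay_{k}(Y) \ar[r]_{\sigma_{\ast}} \ar[ur]^{\theta_{\ast}} & \Lay_{k}(Y)
  }
\end{equation}
in which $\sigma_{\ast}$ comes from the shift by $2r$, together with homotopies $\theta_{\ast}i_{\ast} \leq \sigma_{\ast}$ and $i_{\ast}\theta_{\ast} \leq \sigma_{\ast}$. These relations bound parameters only from above. The introduction of \cite{layers} leaves open the problem of locating the parameters of the values of $i_{\ast}$, $\theta_{\ast}$ and $\theta_{\ast}i_{\ast}$. The estimates in that paper assume either a gap of more than $2r$ between successive layer parameters, or that $k=0$.

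Theorem \ref{th inclusion} below solves this problem. If $C$ and $D$ are layer points of $X$ and $Y$, with parameters $t$ and $s$, then
\begin{equation*}
  t-2r \leq h(i_{\ast}C) \leq t, \qquad
  s-r \leq h(\theta_{\ast}D) \leq s+2r, \qquad
  C \leq \theta_{\ast}i_{\ast}C \leq \sigma_{\ast}C.
\end{equation*}
The bound $s-r$ improves to $s$ once $s > \max(k,1) \cdot r$. These constants, including the threshold, are optimal.
\medskip

The main result dispenses with the inclusion, and determines exactly what can be said. Say that poset maps $f$ and $g$, going in opposite directions between two trees with parameters, form a {\it $\delta$-pair} if
\begin{equation}\label{eq pair}
  1 \leq gf, \qquad 1 \leq fg, \qquad hf \leq h+\delta, \qquad hg \leq h+\delta.
\end{equation}
It follows that $f$ and $g$ change parameters by at most $\delta$ in either direction, and that they preserve least upper bounds up to a controlled error.

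Theorem \ref{th stability} says that any two data sets with $d_{k}(X,Y) \leq r$ determine a $2r$-pair between $\Lay_{k}(X)$ and $\Lay_{k}(Y)$. The construction involves no choices, and it works under a weaker hypothesis which mentions only pairs of points and their core distances. Theorem \ref{th converse} says that, for $k \geq 1$, {\it every} $2r$-pair between trees with positive parameters arises in this way. The relations (\ref{eq pair}) are therefore a complete list of the constraints on these maps.

In particular, the least $\delta$ for which a $\delta$-pair exists is a metric $d_{L}$, and it is the largest distance on layer trees which is bounded by $2d_{k}$ (Corollary \ref{cor universal}). The spaces in the proof of Theorem \ref{th converse} are not Euclidean, but little is gained by restricting to Euclidean data. Theorem \ref{th euclid} realizes any two such trees $T$ and $T'$ by subsets of $\mathbb{R}^{3}$ with $d_{k}(X,Y) \leq 5\,d_{L}(T,T')$.
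\medskip

The closest earlier work, after \cite{layers}, is that of Adamyk \cite{adamyk}. Theorem 15 of that paper extends the homotopy commutative diagram (\ref{eq square}) to interleavings of general hierarchical clusterings, without lower bounds on parameters. Its retraction results assume gaps between phase change numbers. Jardine treats branch points in \cite{br-pts}, and bounds the parameter of the least upper bound of two points in \cite{data}.

Stability at the level of hierarchies is well understood, through the work of Carlsson and M\'emoli \cite{CM}, Jardine \cite{persist}, and Rolle and Scoccola \cite{RS}. Lemma \ref{lem paths} is a version of their argument. Two quotients of the information in a layer tree also have known stability theorems. One is the merge tree \cite{MBW}, which forgets the layer points at which a cluster merely grows. The other is the mergegram of Elkin and Kurlin \cite{EK}, extended by D{\l}otko, Senge and Stefanou \cite{DSS}, which retains the lifetimes of clusters and forgets the order relation. The metric $d_{L}$ separates trees that these two invariants together do not (Remark \ref{rem compare}).

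The use of a common set of labels for two trees in Lemma \ref{lem labels} follows Gasparovic et al. \cite{GMOTWW}, who do this for merge trees. The idea of characterizing a metric as the largest stable one, by means of a realization theorem, is taken from the theory of persistence modules \cite{lesnick}.

\section{Layer points}

A {\it cluster} of a data set $X$ is a subset which is an $s$-cluster for some $s \geq 0$. The complex $L_{s,k}(X)$ is constant on the half-open intervals between successive distances in $X$, so each cluster $C$ occurs at a least parameter $h(C)$. The layer points are the pairs $(h(C),C)$. The largest layer point below a vertex $(s,C)$ of $\Gamma_{k}(X)$ is $(h(C),C)$, as in \cite[Lemma 5]{layers}.

\begin{lemma}\label{lem hull}
\begin{itemize}
\item[1)] If clusters $C$ and $C'$ meet and $h(C) \leq h(C')$, then $C \subseteq C'$. Thus $\Lay_{k}(X)$ is the poset of clusters ordered by inclusion, and $h$ is strictly increasing on it.
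\item[2)] Each non-empty set $A \subseteq X$ lies in a smallest cluster $\hull{A}$. One has $h\hull{A} \leq s$ if and only if $A$ is contained in an $s$-cluster.
\end{itemize}
\end{lemma}

\begin{proof}
For $s \leq t$, every $s$-cluster lies in a $t$-cluster, and distinct $t$-clusters are disjoint. This gives the first assertion of 1), and the others follow from it.

The set $X$ is a cluster, so the clusters containing $A$ form a non-empty finite chain, by 1). Let $\hull{A}$ be its least member. If $A$ lies in an $s$-cluster $C$, then $h\hull{A} \leq h(C) \leq s$. Conversely, if $h\hull{A} \leq s$ then $\hull{A}$ lies in an $s$-cluster.
\end{proof}

Define a {\it layer tree} to be a finite poset $T$ with a strictly increasing function $h: T \to [0,\infty)$, such that $T$ has a greatest element and the elements above any given element form a chain. Isomorphisms of layer trees are required to preserve $h$. Say that $T$ is {\it positive} if $h>0$. By Lemma \ref{lem hull}, $\Lay_{k}(X)$ is a layer tree, and it is positive if $k \geq 1$.

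Any two elements $a$ and $a'$ of a layer tree have a least upper bound $a \vee a'$. For $\epsilon \geq 0$, let $\sigma_{\epsilon}(a)$ be the largest element above $a$ with parameter at most $h(a)+\epsilon$. In $\Lay_{k}(X)$, the element $\sigma_{\epsilon}(C)$ is the $(h(C)+\epsilon)$-cluster that contains $C$. The map $\sigma_{\ast}$ in (\ref{eq square}) is $\sigma_{2r}$.

Recall that a $\delta$-pair between layer trees $T$ and $T'$ consists of poset maps $f: T \to T'$ and $g: T' \to T$ which satisfy (\ref{eq pair}).

\begin{lemma}\label{lem pair}
Suppose that $(f,g)$ is a $\delta$-pair and that $a,a' \in T$. Then
\begin{itemize}
\item[1)] $\vert h(fa)-h(a) \vert \leq \delta$,
\item[2)] $a \leq gfa \leq \sigma_{2\delta}(a)$, and
\item[3)] $fa \vee fa' \leq f(a \vee a')$, and both sides have parameters within $\delta$ of $h(a \vee a')$.
\end{itemize}
The same statements hold with $f$ and $g$ exchanged.
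\end{lemma}

\begin{proof}
Statements 1) and 2) follow from $a \leq gfa$ and the inequalities
\begin{equation*}
  h(a) \leq h(gfa) \leq h(fa)+\delta \leq h(a)+2\delta.
\end{equation*}
The relation in 3) holds because $f$ preserves order. Also $a \vee a' \leq g(fa \vee fa')$, so that
\begin{equation*}
  h(a \vee a')-\delta \leq h(fa \vee fa') \leq h(f(a \vee a')) \leq h(a \vee a')+\delta. \qedhere
\end{equation*}
\end{proof}

The constant maps onto the greatest elements form a $\delta$-pair for large $\delta$. There are only finitely many maps between $T$ and $T'$, so there is a least $\delta \geq 0$ for which a $\delta$-pair exists. Call it the {\it layer distance} $d_{L}(T,T')$.

\begin{lemma}\label{lem metric}
The layer distance is a metric on isomorphism classes of layer trees.
\end{lemma}

\begin{proof}
Symmetry is clear. If $(f,g)$ is a $\delta$-pair between $T$ and $T'$, and $(f',g')$ is a $\delta'$-pair between $T'$ and $T''$, then $gg'f'f \geq gf \geq 1$ and $f'fgg' \geq f'g' \geq 1$. Thus $(f'f,gg')$ is a $(\delta+\delta')$-pair. Finally, $\sigma_{0}$ is the identity, so a $0$-pair consists of mutually inverse isomorphisms by Lemma \ref{lem pair}.
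\end{proof}

A $\delta$-pair can be recovered from a common labelling of the two trees.

\begin{lemma}\label{lem labels}
Suppose that $(f,g)$ is a $\delta$-pair, and let
\begin{equation*}
  P = \{ (a,b) \in T \times T' \mid b \leq fa \text{ and } a \leq gb \},
\end{equation*}
with projections $\alpha: P \to T$ and $\beta: P \to T'$. Then
\begin{itemize}
\item[1)] $\alpha$ and $\beta$ are surjective,
\item[2)] $\vert h(\alpha p \vee \alpha q)-h(\beta p \vee \beta q) \vert \leq \delta$ for all $p,q \in P$, and
\item[3)] $fa$ is the greatest element of $\{\beta p \mid \alpha p \leq a\}$, and $gb$ is the greatest element of $\{\alpha p \mid \beta p \leq b\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $P$ contains all pairs $(a,fa)$ and $(gb,b)$, which proves 1). If $\alpha p \leq a$ then $\beta p \leq f(\alpha p) \leq fa$, with equality for $p=(a,fa)$. This and the symmetric argument prove 3). In particular
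\begin{equation*}
  \beta p \vee \beta q \leq f(\alpha p \vee \alpha q)
  \quad\text{and}\quad
  \alpha p \vee \alpha q \leq g(\beta p \vee \beta q),
\end{equation*}
and 2) follows.
\end{proof}

\begin{remark}
Statements 1) and 2) say that $P$ is a correspondence of distortion at most $\delta$ for the functions $h(a \vee a')$. This links $d_{L}$ to the Gromov-Hausdorff theory of ultra-dissimilarity spaces, or treegrams \cite{MSW}. The underlying set here is the set of layer points, rather than the data set.
\end{remark}

\section{Stability}

Suppose that $X$ and $Y$ are data sets in a metric space $Z$, and that $r \geq 0$. Say that $X$ and $Y$ are {\it $r$-close} if $d_{H}(X,Y) \leq r$, and
\begin{equation*}
  \vert c_{X}(x)-c_{Y}(y) \vert \leq 2r
\end{equation*}
for all $x \in X$ and $y \in Y$ with $d(x,y) \leq r$.

\begin{lemma}\label{lem close}
If $d_{k}(X,Y) \leq r$, then $X$ and $Y$ are $r$-close.
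\end{lemma}

\begin{proof}
Every point of a data set belongs to a $(k+1)$-tuple of distinct points, so $d_{H}(X,Y) \leq r$.

Suppose that $d(x,y) \leq r$. Choose distinct points $x_{0},\dots,x_{k}$ of $X$ within $c_{X}(x)$ of $x$. There are distinct points $y_{0},\dots,y_{k}$ of $Y$ with $d(x_{j},y_{j}) \leq r$, and all of them are within $c_{X}(x)+2r$ of $y$. Thus $c_{Y}(y) \leq c_{X}(x)+2r$. The other inequality is symmetric.
\end{proof}

The converse fails, even for inclusions. Suppose that $k \geq 2$ and that all non-zero distances in $X$ are $1$. Form $Y$ by adding a point at a small distance $r>0$ from one point of $X$, and at distance $1$ from the rest. All core distances in $X$ and $Y$ are $1$, so these sets are $r$-close, while $d_{k}(X,Y)=1$.
\medskip

For $A \subseteq X$, write $N_{Y}(A)$ for the set of points of $Y$ within distance $r$ of some point of $A$. Define $N_{X}(B)$ for $B \subseteq Y$ in the same way.

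\begin{lemma}\label{lem paths}
Suppose that $X$ and $Y$ are $r$-close, and that $C$ is an $s$-cluster of $X$. Then $N_{Y}(C)$ is non-empty, and it lies in an $(s+2r)$-cluster of $Y$.
\end{lemma}

\begin{proof}
The set is non-empty since $d_{H}(X,Y) \leq r$. Suppose that $y$ and $y'$ are within $r$ of points $x$ and $x'$ of $C$, respectively. Choose a sequence $x=x_{0},\dots,x_{m}=x'$ in $C$ with $m \geq 1$ and steps of length at most $s$, allowing repetitions. Choose $y_{j} \in Y$ within $r$ of $x_{j}$, with $y_{0}=y$ and $y_{m}=y'$. Then $c_{Y}(y_{j}) \leq s+2r$ and $d(y_{j},y_{j+1}) \leq s+2r$, so the $y_{j}$ define a path in $L_{s+2r,k}(Y)$.
\end{proof}

For clusters $C$ of $X$ and $D$ of $Y$, set
\begin{equation}\label{eq maps}
  f(C) = \hull{N_{Y}(C)}, \qquad g(D) = \hull{N_{X}(D)}.
\end{equation}

\begin{theorem}\label{th stability}
Suppose that $X$ and $Y$ are $r$-close, as is the case if $d_{k}(X,Y) \leq r$. Then the maps (\ref{eq maps}) form a $2r$-pair between $\Lay_{k}(X)$ and $\Lay_{k}(Y)$. In particular,
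\begin{equation*}
  d_{L}(\Lay_{k}(X),\Lay_{k}(Y)) \leq 2\,d_{k}(X,Y).
\end{equation*}
\end{theorem}

\begin{proof}
Both maps preserve inclusions. Lemma \ref{lem paths} with $s=h(C)$ and Lemma \ref{lem hull} give $h(fC) \leq h(C)+2r$. Each point of $C$ is within $r$ of a point of $Y$, and that point is in $N_{Y}(C)$. Therefore
\begin{equation*}
  C \subseteq N_{X}(N_{Y}(C)) \subseteq N_{X}(fC) \subseteq gfC.
\end{equation*}
The other two conditions in (\ref{eq pair}) follow by symmetry.
\end{proof}

Now suppose that $X \subseteq Y$, and that these data sets are $r$-close. Then $c_{Y} \leq c_{X}$ on $X$, so $L_{s,k}(X)$ is a subcomplex of $L_{s,k}(Y)$. Choose a retraction $\theta: Y \to X$ with $d(y,\theta y) \leq r$ for all $y$. In terms of clusters, the maps of (\ref{eq square}) have the following descriptions:
\begin{itemize}
\item[] $i_{\ast}C$ is the $h(C)$-cluster of $Y$ which contains $C$;
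\item[] $\theta_{\ast}D$ is the $(h(D)+2r)$-cluster of $X$ which contains $\theta(D)$.
\end{itemize}
Since $\theta(D) \subseteq N_{X}(D)$, Lemma \ref{lem paths} shows that $\theta_{\ast}D$ exists and is independent of the choice of $\theta$. Both maps preserve order.

The configuration space hypothesis has a further consequence for inclusions.

\begin{lemma}\label{lem new}
If $X \subseteq Y$ and $d_{k}(X,Y) \leq r$, then $c_{Y}(y) \leq kr$ for all $y \in Y-X$.
\end{lemma}

\begin{proof}
We find distinct points $x_{1},\dots,x_{k}$ of $X$ with $d(y,x_{j}) \leq jr$, by induction on $j$. The $j$ points $y,x_{1},\dots,x_{j-1}$ are distinct, and they extend to a member of $Y^{k}_{dis}$. There are therefore $j$ distinct points of $X$, each within $r$ of one of them, and hence within $jr$ of $y$. At least one of these $j$ points is different from $x_{1},\dots,x_{j-1}$. Take it to be $x_{j}$.
\end{proof}

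\begin{theorem}\label{th inclusion}
Suppose that $X \subseteq Y$ are $r$-close. Let $C$ and $D$ be layer points of $X$ and $Y$, with parameters $t$ and $s$ respectively. Then
\begin{itemize}
\item[1)] $C \leq \theta_{\ast}i_{\ast}C \leq \sigma_{\ast}C$ and $i_{\ast}\theta_{\ast}D \leq \sigma_{\ast}D$,
\item[2)] $t-2r \leq h(i_{\ast}C) \leq t \leq h(\theta_{\ast}i_{\ast}C) \leq t+2r$, and
\item[3)] $s-r \leq h(i_{\ast}\theta_{\ast}D) \leq h(\theta_{\ast}D) \leq s+2r$.
\end{itemize}
If, in addition, $d_{k}(X,Y) \leq r$ and $s > \max(k,1) \cdot r$, then
\begin{itemize}
\item[4)] $D \leq i_{\ast}\theta_{\ast}D$, so that $s \leq h(\theta_{\ast}D) \leq s+2r$.
\end{itemize}
\end{theorem}

\begin{proof}
The definitions give $hi_{\ast} \leq h$ and $h\theta_{\ast} \leq h+2r$. The cluster $i_{\ast}C$ contains $C$, so $\theta_{\ast}i_{\ast}C$ contains $\theta(C)=C$. It follows that
\begin{equation*}
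  t \leq h(\theta_{\ast}i_{\ast}C) \leq h(i_{\ast}C)+2r \leq t+2r.
\end{equation*}
This proves 2) and the first part of 1).

Put $E=i_{\ast}\theta_{\ast}D$ and $u=h(E)$. Then $\theta(D) \subseteq E$, and $u \leq h(\theta_{\ast}D) \leq s+2r$. Each $y \in D$ is within $r$ of the point $\theta y \in E$, and both points are vertices of $L_{s+2r,k}(Y)$. The sets $D$ and $E$ are therefore in the same $(s+2r)$-cluster, which is $\sigma_{\ast}D$. This finishes the proof of 1).

The function $c_{Y}$ is $1$-Lipschitz, by the triangle inequality. For $y \in D$ we thus have
\begin{equation*}
  c_{Y}(y) \leq c_{Y}(\theta y)+r \leq u+r \quad\text{and}\quad d(y,\theta y) \leq u+r.
\end{equation*}
Hence $D$ lies in the $(u+r)$-cluster that contains $E$. Lemma \ref{lem hull} gives $s \leq u+r$, and 3) follows.

For 4), let $u'=\max(u,kr,r)$. The points of $D \cap X$ are fixed by $\theta$, so they are in $E$. A point $y$ of $D-X$ is a vertex of $L_{u',k}(Y)$ by Lemma \ref{lem new}, and there it is adjacent to $\theta y \in E$. Hence $D$ lies in the $u'$-cluster that contains $E$, and $s \leq u'$. The assumption on $s$ forces $u'=u$, so that $D \subseteq E$.
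\end{proof}

Statement 1) contains Theorem 8 of \cite{layers}. Statements 2)--4) give the estimates of Lemmas 14 and 16 of that paper without gap conditions, in the second case for $s > \max(k,1) \cdot r$.

\begin{remark}
The constants in Theorem \ref{th inclusion} are optimal, even for subsets of $\mathbb{R}$ with $d_{k}(X,Y) \leq r$. Let $0<\epsilon<r$. In each of the following examples, $i_{\ast}$ and $\theta_{\ast}$ exchange the greatest layer points $X$ and $Y$.

a)\ Let $t>3r$. Let $X$ consist of $k+1$ points of $[-\epsilon,0]$ and $k+1$ points of $[t,t+\epsilon]$, including $0$ and $t$. Let $Y=X \cup \{r-\epsilon,\ t-r+\epsilon\}$. Each new point has $k+1$ points of $X$ within distance $r$, so the new points in a tuple can be replaced one at a time by unused points of $X$. Thus $d_{k}(X,Y) \leq r$. We have $h(X)=t$ and $h(Y)=t-2r+2\epsilon$. The terms $2r$ in the bounds for $h(i_{\ast}C)$ and $h(\theta_{\ast}D)$ therefore cannot be reduced.

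b)\ For $k \geq 1$, let $X=\{r,2r,\dots,kr,kr+\epsilon\}$ and $Y=X \cup \{0\}$. A tuple in $Y^{k}_{dis}$ omits one point of $Y$. Moving each entry below that point to the next point of $Y$ shows that $d_{k}(X,Y) \leq r$. Here $h(Y)=c_{Y}(0)=kr$, while $h(X)=(k-1)r+\epsilon$. Thus the bound $s-r$ in 3) is optimal, and 4) fails at $s=kr$.

c)\ For $k=0$, the sets $X=\{r\}$ and $Y=\{0,r\}$ have $h(X)=0$ and $h(Y)=r$, with the same consequences. This example also shows that the lower bound in \cite[Lemma 17]{layers} needs a restriction on $s$, such as the one in 4).
\end{remark}

\begin{remark}
Inclusions with $d_{k}(X,Y) \leq r$ leave the sparse parts of a hierarchy unchanged. Suppose that $D$ is a cluster of $Y$ on which $c_{Y}>kr$, and let $s=h(D)$. By Lemma \ref{lem new}, the points of $Y-X$ are vertices of $L_{s,k}(Y)$ which are not in $D$, so they are at distance more than $s$ from $D$. Then $D \subseteq X$ and $c_{X}=c_{Y}$ on $D$. It follows that $X$ and $Y$ have the same clusters inside $D$, with the same parameters. To allow these layer points to move, one needs the generality of Theorem \ref{th stability}.
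\end{remark}

\section{Realization}

From now on, $k \geq 1$. The following criterion identifies the layer tree of a data set.

\begin{lemma}\label{lem recognize}
Suppose that $T$ is a layer tree, $X$ is a data set, and $\alpha: X \to T$ is a surjective function. Write $X_{a}=\{x \mid \alpha x \leq a\}$, and suppose that
\begin{itemize}
\item[1)] $c_{X}(x)=h(\alpha x)$ for all $x$,
\item[2)] $d(x,x') \geq h(\alpha x \vee \alpha x')$ whenever $\alpha x \ne \alpha x'$, and
\item[3)] any two points of $X_{a}$ are joined by a sequence in $X_{a}$ with steps of length at most $h(a)$.
\end{itemize}
Then $a \mapsto X_{a}$ is an isomorphism of layer trees $T \cong \Lay_{k}(X)$.
\end{lemma}

\begin{proof}
Fix $s$, and let $M_{s}$ be the set of maximal elements of $\{a \mid h(a) \leq s\}$. Every element with parameter at most $s$ is below exactly one member of $M_{s}$. By 1), the vertex set of $L_{s,k}(X)$ is the disjoint union of the sets $X_{a}$ with $a \in M_{s}$. Each of these is connected, by 3). If $x$ and $x'$ are adjacent vertices, then $h(\alpha x \vee \alpha x') \leq s$ by 1) and 2), so they are in the same $X_{a}$. The $s$-clusters are therefore the sets $X_{a}$ with $a \in M_{s}$.

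Since $\alpha$ is surjective, $X_{a} \subseteq X_{b}$ if and only if $a \leq b$. The least $s$ such that $a \in M_{s}$ is $h(a)$, because $h$ is strictly increasing.
\end{proof}

\begin{theorem}\label{th converse}
Suppose that $k \geq 1$ and $r>0$. Let $T$ and $T'$ be positive layer trees, with functions $f: T \to T'$ and $g: T' \to T$. The following are equivalent:
\begin{itemize}
\item[1)] $(f,g)$ is a $2r$-pair.
\item[2)] There are data sets $X$ and $Y$ in a metric space, with $d_{k}(X,Y) \leq r$, and isomorphisms $T \cong \Lay_{k}(X)$ and $T' \cong \Lay_{k}(Y)$ which identify $f$ and $g$ with the maps (\ref{eq maps}).
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th stability} shows that 2) implies 1).

Assume 1), and let $P$ be the set of Lemma \ref{lem labels}. Put $W=P \times \{0,\dots,k\}$, and extend $\alpha$ and $\beta$ to $W$ through the first factor. For distinct $w,w' \in W$, set
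\begin{equation*}
  d_{X}(w,w')=h(\alpha w \vee \alpha w'), \qquad d_{Y}(w,w')=h(\beta w \vee \beta w'),
\end{equation*}
and let both functions be $0$ on the diagonal. They are ultrametrics. In effect, the elements $a \vee a'$ and $a' \vee a''$ are comparable since both are above $a'$, and the larger one is above $a \vee a''$. Let $X=(W,d_{X})$ and $Y=(W,d_{Y})$.

All points of $X$ other than $w$ are at distance at least $h(\alpha w)$ from $w$, and the $k$ other points with the same first coordinate are at exactly this distance. Thus $c_{X}(w)=h(\alpha w)$. The set $X_{a}$ has diameter at most $h(a)$. Lemma \ref{lem recognize} now gives $T \cong \Lay_{k}(X)$, and similarly $T' \cong \Lay_{k}(Y)$.

We have $\vert d_{X}-d_{Y} \vert \leq 2r$ by Lemma \ref{lem labels}. Glue the two spaces in the usual way, by giving $X \sqcup Y$ the additional distances
\begin{equation*}
  d(x,y)=r+\min_{w \in W}\ \big(d_{X}(x,w)+d_{Y}(w,y)\big).
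\end{equation*}
The inequality $d(x,y) \leq d_{X}(x,x')+d(x',y)$ is immediate. If $w$ and $w'$ attain the minima for $d(x,y)$ and $d(x',y)$, then
\begin{equation*}
  d(x,y)+d(x',y) \geq d_{X}(x,w)+\big(2r+d_{Y}(w,w')\big)+d_{X}(w',x') \geq d_{X}(x,x').
\end{equation*}
The remaining triangle inequalities are symmetric, so $d$ is a metric.

Observe that $d(x,y) \leq r$ if and only if $x$ and $y$ are the same element of $W$. It follows that $d_{k}(X,Y) \leq r$, and that $N_{Y}(X_{a})$ is the subset $\{w \mid \alpha w \leq a\}$ of $Y$. By statement 3) of Lemma \ref{lem labels}, this subset is contained in the cluster $Y_{b}=\{w \mid \beta w \leq b\}$ if and only if $fa \leq b$. Thus $\hull{N_{Y}(X_{a})}=Y_{fa}$. In the same way, $\hull{N_{X}(Y_{b})}=X_{gb}$.
\end{proof}

\begin{corollary}\label{cor universal}
If $k \geq 1$ and $T$ and $T'$ are positive layer trees, then
\begin{equation*}
  d_{L}(T,T') = 2 \min\, \{ d_{k}(X,Y) \mid \Lay_{k}(X) \cong T,\ \Lay_{k}(Y) \cong T' \}.
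\end{equation*}
Consequently, if $\rho$ is a function on pairs of isomorphism classes of positive layer trees such that $\rho(\Lay_{k}(X),\Lay_{k}(Y)) \leq 2\,d_{k}(X,Y)$ for all $X$ and $Y$, then $\rho \leq d_{L}$.
\end{corollary}

\begin{proof}
Theorem \ref{th stability} gives one inequality. If $d_{L}(T,T')>0$, apply Theorem \ref{th converse} with $2r=d_{L}(T,T')$ for the other. Otherwise $T \cong T'$, and we take $X=Y$ to be a realization of $T$, which exists by Theorem \ref{th converse} for the identity pair. To bound $\rho$, evaluate it on a minimizing pair.
\end{proof}

\begin{remark}\label{rem compare}
Let $T$ be a single point with parameter $1$, and let $T'$ be a chain of two points with parameters $1$ and $M>1$. In both cases the associated hierarchy is the ray $[1,\infty)$, so the merge trees agree. The inclusion of $T$ as the bottom of $T'$ and the constant map $T' \to T$ satisfy the relations in (\ref{eq square}) for every $r$. By contrast, the condition $1 \leq fg$ forces $d_{L}(T,T')=M-1$.

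For a second example, form a tree from two chains with parameters $1<3$ and $2<3$, and a common top element with parameter $5$. Insert an element with parameter $4$ into the first branch to make $T$, or into the second branch to make $T'$. These trees have the same merge tree. They also have the same mergegram, which consists of the intervals
\begin{equation*}
  [1,3),\ [2,3),\ [3,4),\ [3,5),\ [4,5),\ [5,\infty).
\end{equation*}
They are not isomorphic, so $d_{L}(T,T')>0$.
\end{remark}

\section{Euclidean data}

The realization of layer trees in $\mathbb{R}^{3}$ is assembled from zigzags. Their core distances can be prescribed exactly, and a long zigzag can change its step length while all of its points move only a little.

Suppose given a segment in $\mathbb{R}^{3}$ with initial point $o$, unit direction $e$ and length $\ell$. Choose a unit vector $e'$ orthogonal to $e$, and put $e''=e \times e'$. Suppose that $t$ and $\eta$ are positive numbers with $(k-1)\eta<t$, and that $n$ is an even integer such that $\lambda=\ell/n$ is in $[t/2,t]$. Put $\mu=\sqrt{t^{2}-\lambda^{2}}$. The {\it wire of step $t$} on this segment is the set of points
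\begin{equation*}
  z_{j,m}=o+j\lambda e+\epsilon_{j}\mu e'+m\eta e'', \qquad 0 \leq j \leq n,\quad 0 \leq m \leq k-1,
\end{equation*}
where $\epsilon_{j}$ is $0$ for even $j$ and $1$ for odd $j$. The wire contains the endpoints of the segment, and it lies within distance $2t$ of the segment.

\begin{lemma}\label{lem wire}
In a wire of step $t$, every point has core distance $t$, and any two points are joined by a sequence with steps of length at most $t$.
\end{lemma}

\begin{proof}
The $k$ points with a given index $j$ are at mutual distance less than $t$. Points whose indices $j$ differ by $1$ are at distance at least $t$, with equality if they have the same index $m$. Points whose indices $j$ differ by more than $1$ are at distance at least $2\lambda \geq t$. Both claims follow.
\end{proof}

\begin{theorem}\label{th euclid}
Suppose that $k \geq 1$, and that $T$ and $T'$ are positive layer trees. There are data sets $X,Y \subset \mathbb{R}^{3}$ with $\Lay_{k}(X) \cong T$ and $\Lay_{k}(Y) \cong T'$, such that
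\begin{equation*}
  \tfrac{1}{2}\,d_{L}(T,T') \leq d_{k}(X,Y) \leq 5\,d_{L}(T,T').
\end{equation*}
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th stability}. Put $\delta=d_{L}(T,T')$, choose a $\delta$-pair, and identify the set $P$ of Lemma \ref{lem labels} with $\{1,\dots,N\}$. Let $H$ be the largest parameter in $T$ or $T'$. Choose $\eta>0$ such that $(k-1)\eta$ is less than all parameters, and is at most $\delta$ if $\delta>0$. Let $S \geq 5H$ be a large number, and write $e_{1},e_{2},e_{3}$ for the standard basis.
\medskip

\noindent
1)\ {\it The data sets.} The set $X$ is the union of the following wires, for $p,q \in P$. Each wire has a label in $T$, and its step $t$ is the parameter of that label.
\begin{itemize}
\item {\it Row} $p$ has label $\alpha p$. It is on the segment from $(0,pS,0)$ to $(NS,pS,0)$, with $e'=-e_{3}$.
\item {\it Column} $q$ has label $\alpha q$. It is on the segment from $(qS,0,S)$ to $(qS,NS,S)$, with $e'=e_{3}$.
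\item {\it Post} $(p,q)$ has label $\alpha p \vee \alpha q$. It is on the segment from $(qS,pS,t)$ to $(qS,pS,S-t)$, with $e'=e_{1}$.
\end{itemize}
The integers $n$ for these wires are chosen in part 3), and are multiples of $2N$. Thus row $p$ contains $(qS,pS,0)$, and column $q$ contains $(qS,pS,S)$. These two points are at distance exactly $t$ from the respective ends of post $(p,q)$, where $t$ is the step of the post.

The set $Y$ is constructed in the same way from $\beta$ and $T'$.
\medskip

\noindent
2)\ {\it The layer trees.} We claim that points of distinct wires, with labels $a$ and $a'$, are at distance at least $h(a \vee a')$.

The third coordinate is at most $0$ on rows, at least $S$ on columns, and in $[t,S-t]$ on a post of step $t$. This proves the claim for post $(p,q)$ and either row $p$ or column $q$, since $a \vee a'$ is then the label of the post. For all other pairs of wires the underlying segments are at distance at least $S$, so the wires are at distance at least $S-4H \geq H$.

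In particular the wires are disjoint, and their labels define a surjective function $X \to T$. The claim gives condition 2) of Lemma \ref{lem recognize}. It also shows that no point of another wire is at distance less than $t$ from a wire of step $t$, so that Lemma \ref{lem wire} gives condition 1).

The set $X_{a}$ consists of the rows $p$, columns $q$ and posts $(p,q)$ with $\alpha p \leq a$ and $\alpha q \leq a$. These wires have step at most $h(a)$. Each of these rows is linked to each of these columns by one of the posts, across gaps of length at most $h(a)$. This gives condition 3). Thus $\Lay_{k}(X) \cong T$, and similarly $\Lay_{k}(Y) \cong T'$.
\medskip

\noindent
3)\ {\it The distance.} Consider a wire of $X$ and the corresponding wire of $Y$. Their steps differ by at most $\delta$, by Lemma \ref{lem labels}. Call the wires $V$ and $V'$, in such a way that their steps satisfy $t \geq t'$, and use primes for the numbers associated to $V'$. The two segments are on the same line, their corresponding endpoints are within $\delta$ of each other, and the wires use the same three unit vectors.

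Suppose first that $t \geq 4\delta$, so that $t' \geq 0.75\,t$. Choose a common value of $n$ for the two wires, such that $\lambda$ and $\lambda'$ are both in $[0.5\,t,0.6\,t]$. This interval is contained in $[t'/2,t']$. There is a multiple of $2N$ with the required property if $S$ is large enough, because $\vert \ell-\ell' \vert \leq 2\delta$ while $\ell$ tends to infinity with $S$. Then
\begin{equation*}
  \mu \geq 0.8\,t, \qquad \mu' \geq 0.45\,t, \qquad \vert \lambda-\lambda' \vert \leq 2\delta/n \leq \delta,
\end{equation*}
so that
\begin{equation*}
  \vert \mu-\mu' \vert
  \leq \frac{(t-t')(t+t')+\vert \lambda-\lambda' \vert(\lambda+\lambda')}{\mu+\mu'}
  \leq \frac{2t\delta+1.2\,t\delta}{1.25\,t} \leq 3\delta.
\end{equation*}
The points $z_{j,m}$ and $z'_{j,m}$ have $e$-coordinates within $\delta$ of each other, because they divide the two segments in the same ratio. Their $e''$-coordinates agree. There is thus a bijection $V \to V'$ which moves points by at most $\sqrt{10}\,\delta$.

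Suppose now that $t<4\delta$. Choose $n$ and $n'$ separately, with $\lambda \in [0.5\,t,0.6\,t]$ and $\lambda' \in [0.5\,t',0.6\,t']$. Again this is possible for large $S$. Let $z$ be a point of either wire. Its $e$-coordinate is within $\delta$ of the segment of the other wire. There are therefore two consecutive indices $j$ in the other wire for which the $e$-coordinates are within $\delta+0.6\,t \leq 3.4\,\delta$ of that of $z$. For the $2k$ points with these indices, the $e'$-coordinate differs from that of $z$ by at most $\max(\mu,\mu') \leq 2\sqrt{3}\,\delta$, and the $e''$-coordinate differs by at most $\delta$. Since $3.4^{2}+12+1<25$, there are at least $2k \geq k+1$ points of the other wire within $5\delta$ of $z$.

There are finitely many wires, so a single value of $S$ serves for all of them.

Given $k+1$ distinct points of $X$, replace each by a point of the corresponding wire of $Y$. Use the bijection for wires of the first kind. For wires of the second kind, choose unused points one at a time, which is possible since each point has at least $k+1$ candidates. The result is a tuple of distinct points of $Y$ within $5\delta$ of the original tuple. The same argument applies with $X$ and $Y$ exchanged, so $d_{k}(X,Y) \leq 5\delta$.
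\end{proof}

\begin{remark}
There is no such bound on the line, even for trees which occur there. Take $k=1$ and $\delta>0$. Let $T$ and $T'$ each have four minimal elements with parameters $1,2,3,4$, two elements with parameter $10$, and a top element with parameter $10+\delta$. In $T$ the minimal elements are paired as $\{1,2\},\{3,4\}$, and in $T'$ they are paired as $\{1,3\},\{2,4\}$. Each tree is realized in $\mathbb{R}$ by four pairs of points, separated by gaps $10$, $10+\delta$ and $10$. The maps which match the minimal elements and send all other elements to the top form a $\delta$-pair.

Suppose that $X,Y \subset \mathbb{R}$ realize $T$ and $T'$, with $r=d_{1}(X,Y)<1/2$. Choose $x_{j}$ in the minimal cluster of $X$ with parameter $j$, and choose $y_{j} \in Y$ within $r$ of $x_{j}$. Then $h\hull{\{y_{j}\}}=c_{Y}(y_{j})$ is within $2r<1$ of $j$, so $y_{j}$ is in the minimal cluster of $Y$ with parameter $j$. The $x_{j}$ are at mutual distance at least $10$, so the $y_{j}$ occur in the same order. A vertex of $L_{10,1}$ which lies between two points of a $10$-cluster belongs to that cluster. Hence all four of the pairs $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4\}$ are consecutive in this order, which is impossible. Thus $d_{1}(X,Y) \geq 1/2$, however small $\delta$ is.

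We do not know whether Theorem \ref{th euclid} holds in the plane with some constant in place of $5$, nor what the best constant is in $\mathbb{R}^{3}$.
\end{remark}

\end{document}
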